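# The Complexity of Recognizing, Lifting and Separating Weighted Cut Inequalities for the Refueling Station Location Problem with Routing

Claude

*Autonomous unpublished manuscript*

Drivers of alternative fuel vehicles accept only a bounded detour in order to refuel. The refueling station location problem with routing (RSLP-R) places a given number of stations so as to serve as much flow as possible under this restriction. Arslan, Karaşan, Mahjoub and Yaman modeled it with length-bounded cut inequalities and determined which of them define facets. We extend their characterization to weighted cut inequalities, which have arbitrary nonnegative coefficients and may link many demands, and we make it algorithmic. Suppose that distances are symmetric and all vehicles have the same range. Fix $k$, and consider weighted cut inequalities with polynomially bounded integer coefficients. We show how to perform three tasks in polynomial time: (i) decide validity and compute the dimension of the induced face, provided that no solution covers more than $k$ of the demands in the inequality; (ii) lift any cut inequality on at most $k$ nodes to a facet; and (iii) find some violated valid inequality whenever a valid member of the class with at most $k$ demands is violated. For $k=1$, result (iii) needs neither symmetry nor a common range. Hence a bound at least as strong as the linear relaxation of the cut model is computable in polynomial time on every instance. We complement these results with hardness proofs for asymmetric distances, two ranges, unbounded $k$, and coefficients given in binary.

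## 1. Introduction

This paper studies which facets of the polytope of the refueling station location problem with routing (RSLP-R) can be recognized, constructed and enforced in polynomial time. In the RSLP-R, at most $p$ stations are opened at the nodes of a road network. A demand is covered if its vehicles can reach their destination without running out of fuel and without exceeding the distance that the drivers tolerate. The objective is to maximize the covered flow.

Kuby and Lim (2005) introduced the problem with fixed paths. Kim and Kuby (2012) allowed deviations, and Yıldız, Arslan, and Karaşan (2016) solved the resulting problem by branch-and-price. Arslan et al. (2019) and, independently, Göpfert and Bock (2019) proposed a natural formulation, whose constraints require an open station in every length-bounded node cut of a covered demand. The main polyhedral result of Arslan et al. (2019), their Proposition 6, is a necessary and sufficient condition for the inequality of a minimal cut to define a facet. Sugishita, Carvalho, and Atallah (2024) later showed that minimal cuts always give facets for a single demand without a budget, and compared the relaxations of several formulations. Nordlund, Tassiulas, and Lange (2023) added station capacities and improved the separation of integer solutions.

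These works leave three questions. First, the facet condition asks for two length-bounded paths that fit into a common budget, and no algorithm is given for checking it. Second, when the condition fails, a stronger inequality with two demands is exhibited, but it need not be a facet. Third, finding a minimum length-bounded node cut is NP-hard (Baier et al. 2010), so fractional solutions are separated heuristically or by integer programming. A flow model on a distance-indexed network implies all the cut inequalities, but its size is only pseudo-polynomial.

We address these questions for the larger class of *weighted cut inequalities*. Apart from the nonnegativity of the cover variables, this class contains every facet through the origin. We call an instance *uniform* if its distances are symmetric and all its vehicles have the same range. Lengths and tolerances are arbitrary rationals throughout, and $k$ is a fixed integer.

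- We characterize the weighted cut inequalities that define facets. On uniform instances, the characterization can be checked in polynomial time if the coefficients are polynomially bounded integers and no solution covers more than $k$ of the demands in the inequality. The number of these demands is not restricted.
- On uniform instances, every cut inequality on at most $k$ nodes can be lifted to a facet in polynomial time. Without a bound on the number of nodes, this is NP-hard.
- On every instance, a violated valid inequality can be found in polynomial time whenever a cut inequality is violated, however slightly. On uniform instances, the same holds whenever a valid weighted cut inequality with at most $k$ demands and polynomially bounded integer coefficients is violated. The inequality returned need not be a cut inequality or a facet.
- If either symmetry or the common range is dropped, checking the facet condition of Arslan et al. (2019) is NP-complete, already for two demands.

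The proofs build on several known ideas. Babay, Dinitz, and Zhang (2018) solved undirected length-bounded network design problems with a fixed number of demands by splitting consistent shortest paths into few segments. We use a node version of their decomposition, but compute affine hulls of solutions where they compute an optimum. To do so, we keep a greedy basis in each state of a dynamic program, as in the rank-based approach of Bodlaender et al. (2015). Our separation algorithm enlarges a linear subspace and searches only for constraints outside it, a device used for the nucleolus by Pashkovich (2018) and Könemann and Toth (2020). Like the method of Chubanov (2012), it either finds a fractional solution of a linear system or excludes integer ones. It calls the ellipsoid method in the manner of Carr et al. (2000). The closest separation results that we know of are approximate and concern knapsack inequalities with small coefficients (Faenza et al. 2018, Bienstock and Zuckerberg 2018).

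Section 2 presents the formulation and the results on facets. Section 3 treats separation, and Section 4 gives the hardness results. All proofs are in the Appendix.

## 2. Definitions, Formulations and Polyhedral Analysis

Let $G=(N,A)$ be a directed road network with $n$ nodes and positive arc lengths, and let $\delta_{ij}$ be the distance from $i$ to $j$. Each demand $q\in Q$ has an origin $o_q$, a destination $d_q$, a flow $f_q>0$, a range $r_q$ and a tolerance $\lambda_q$. All data are rational and encoded in binary, and $1\le p\le n$. We write $x(S)=\sum_{i\in S}x_i$, and $\chi^S$ for the incidence vector of $S$. The unit vectors of $\mathbb R^N$ and $\mathbb R^Q$ are $e_i$ and $h_q$.

**Definition 1.** A *route* for $q$ is a sequence of nodes $i_1,\dots,i_l$, with $l\ge1$, such that $\delta_{o_qi_1}\le r_q/2$, $\delta_{i_ld_q}\le r_q/2$, $\delta_{i_ti_{t+1}}\le r_q$ for $t<l$, and
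$$\delta_{o_qi_1}+\sum_{t<l}\delta_{i_ti_{t+1}}+\delta_{i_ld_q}\le\lambda_q .$$
A set $T\subseteq N$ *covers* $q$ if it contains all the nodes of some route for $q$. The set of demands covered by $T$ is $Q(T)$. A *placement* is a set of at most $p$ nodes.

Repeated nodes can be removed from a route by shortcutting. The routes without repetitions are the length-bounded paths in the transformed graph of Arslan et al. (2019). As in that paper, we assume that each demand is covered by some placement.

**Definition 2.** An instance is *uniform* if $\delta_{ij}=\delta_{ji}$ for all $i,j\in N$ and all demands have the same range. The tolerances may differ.

### 2.1. Natural Formulation

Let $\Gamma_q$ be the family of node sets that meet every route for $q$. With location variables $x$ and cover variables $y$, the natural formulation is

$$\max\ \sum_{q\in Q}f_qy_q \tag{1}$$
$$\text{s.t. } x(N)\le p, \tag{2}$$
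$$y_q\le x(S)\qquad \forall q\in Q,\ S\in\Gamma_q, \tag{3}$$
$$x\in\{0,1\}^N,\quad y\in\{0,1\}^Q. \tag{4}$$

Its feasible set $\mathcal X$ consists of the points $(\chi^T,\chi^C)$ in which $T$ is a placement and $C\subseteq Q(T)$. The polytope $conv(\mathcal X)$ has dimension $n+|Q|$ (Arslan et al. 2019, Proposition 1).

We call $S$ a *cut* for $q$ if it meets every placement that covers $q$, that is, if the *cut inequality* $y_q\le x(S)$ is valid. Every member of $\Gamma_q$ is a cut. The inclusionwise minimal cuts are the sets considered in Proposition 6 of Arslan et al. (2019).

### 2.2. Polyhedral Analysis

**Definition 3.** A *weighted cut inequality* is an inequality
$$\sum_{q\in Q}\beta_qy_q\le\alpha_0+\sum_{i\in N}\alpha_ix_i \tag{5}$$
with $\alpha_0\ge 0$, $\alpha\ge0$ and $\beta\ge0$. Let $D=\{q\in Q:\beta_q>0\}$. The *order* of (5) is $|D|$. Its *width* is the maximum of $|Q(T)\cap D|$ over all placements $T$. It has *height at most $M$* if all its coefficients, including $\alpha_0$, are integers in $[0,M]$.

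The width never exceeds the order. Cut inequalities have order, width and height one.

To see the scope of this class, write an arbitrary facet in the form (5), without sign restrictions. Since the origin is feasible, $\alpha_0\ge0$. If $\beta_q<0$, then every solution on the facet has $y_q=0$, so the facet is $y_q\ge0$. If $\alpha_0=0$, the solutions $(e_i,0)$ give $\alpha\ge0$. Hence every facet through the origin, other than $y_q\ge0$, is a weighted cut inequality. If $p=n$ and $\alpha_i<0$, then every solution on the facet has $x_i=1$. So for $p=n$, all facets other than $y_q\ge0$ and $x_i\le1$ are weighted cut inequalities.

We call a placement $T$ *tight* for (5) if $\beta(Q(T))=\alpha_0+\alpha(T)$. Our starting point is an elementary dimension count.

**PROPOSITION 1.** *Suppose that (5) is valid, that $(\alpha,\beta)\ne0$, and that a tight placement exists. Let*
$$\mathcal F=\{(\chi^T,\chi^{Q(T)\cap D}):T\text{ is tight}\}\subseteq\mathbb R^N\times\mathbb R^D .$$
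*The dimension of the face defined by (5) is $\dim\mathcal F$ plus the number of demands outside $D$ that are covered by some tight placement. In particular, (5) is facet defining if and only if (i) $\dim\mathcal F=n+|D|-1$ and (ii) every demand outside $D$ is covered by a tight placement.*

Consider $y_q\le x(S)$, where $S$ is a minimal cut. The tight placements are those that avoid $S$ and those that cover $q$ and meet $S$ exactly once. By minimality, each $i\in S$ has a placement $T_i$ that covers $q$ with $T_i\cap S=\{i\}$. These placements, the empty set and the singletons outside $S$ give (i). Condition (ii) is then the condition of Arslan et al. (2019).

There may be exponentially many tight placements. The next result shows that the face can nevertheless be analyzed efficiently. For a valid inequality (5), the *lifting coefficient* of $q\notin D$ is the minimum slack of (5) over the solutions with $y_q=1$.

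**PROPOSITION 2.** *Fix $k$. Consider a uniform instance and a weighted cut inequality of width at most $k$ and height at most $M$. In time polynomial in $M$ and the size of the instance, one can decide whether the inequality is valid and, if it is, compute the dimension of its face and all its lifting coefficients.*

This allows us to repair cut inequalities that fail to define facets.

**PROPOSITION 3.** *Fix $k$. Given a uniform instance and a cut $S$ for $q$ with $|S|\le k$, one can compute in polynomial time a facet defining inequality $\beta\cdot y\le x(S')$ with $S'\subseteq S$, $\beta\in\mathbb Z^Q_+$ and $\beta_q=1$.*

As an example, take the complete network on $k+1\ge3$ nodes with unit lengths and $p=2$. Give each unordered pair of nodes one demand with $f_q=r_q=\lambda_q=1$. A demand is covered exactly when both its ends are open. For each node $i$, the inequality $\sum_{q\ni i}y_q\le x_i$ is valid and has order $k$, width one and height one. Every placement except $\{i\}$ is tight, and Proposition 1 shows that the inequality defines a facet. None of the inequalities (3) does. Setting all variables to $2/(k+1)$ gives the value $k$ in the relaxation of (1)–(4), whereas the sum of the new facets, together with (2), gives the optimal bound $1$.

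## 3. Separation Problem

Let $\mathcal W(k,M)$ be the family of all valid weighted cut inequalities of order at most $k$ and height at most $M$. The family $\mathcal W(1,1)$ already contains (3). We avoid the NP-hardness of finding a minimum cut by allowing the algorithm to return an inequality with fractional coefficients.

### 3.1. Separating Fractional Solutions

The *violation* of (5) at $(x^*,y^*)$ is $\beta\cdot y^*-\alpha_0-\alpha\cdot x^*$.

**PROPOSITION 4.** *Fix $k\ge1$, and suppose that $k=1$ or that the instance is uniform. Given an integer $M\ge1$ and a rational point $(x^*,y^*)$, one can compute a valid weighted cut inequality of order at most $k$, with rational coefficients in $[0,M]$, whose violation is at least that of every member of $\mathcal W(k,M)$. The running time is polynomial in $M$ and the sizes of the instance and the point. The encoding length of the output is bounded by a polynomial in $n$, $|Q|$ and $\log M$ alone.*

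If the output is not violated, then the point satisfies all of $\mathcal W(k,M)$. There is no error term in either the violation or the drivers' tolerances.

### 3.2. Computing a Bound

Let $\zeta(k,M)$ be the maximum of (1) over the points of $[0,1]^N\times[0,1]^Q$ that satisfy (2) and all of $\mathcal W(k,M)$.

**PROPOSITION 5.** *Under the assumptions of Proposition 4, one can compute, in time polynomial in $M$ and the size of the instance, a list of valid inequalities for $conv(\mathcal X)$ over which the maximum of (1) is at most $\zeta(k,M)$.*

With $k=M=1$, every instance therefore has a polynomial-time computable upper bound that is at least as strong as the linear relaxation of (1)–(4). The list depends on the objective function.

## 4. Computational Complexity

We now examine the assumptions made above. For separation, we consider a weaker task than the one solved by Proposition 4. Given a rational point, the task SEP$(k,M)$ is either to return any valid inequality for $conv(\mathcal X)$ that the point violates, or to state correctly that the point satisfies $\mathcal W(k,M)$. A search problem is called NP-hard if a polynomial-time algorithm for it would imply P = NP.

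The first result concerns uniformity.

**PROPOSITION 6.** *Consider instances with two demands and either (a) a common range and asymmetric distances, or (b) symmetric distances and two ranges. In each case, it is NP-complete to decide whether a cut inequality with $|S|=1$ is facet defining, and SEP$(2,1)$ is NP-hard.*

The second concerns the constant $k$.

**PROPOSITION 7.** *Consider uniform instances with all arc lengths in $\{2,3\}$. Given a minimal cut $S$ for $q$, it is NP-hard to find a facet defining inequality $\beta\cdot y\le x(S)$ with $\beta\ge0$ and $\beta_q=1$. Moreover, it is coNP-hard to decide whether a weighted cut inequality of height one is valid, and SEP$(|Q|,1)$ is NP-hard.*

The third concerns the size of the coefficients.

**PROPOSITION 8.** *Consider uniform instances with one demand. It is coNP-hard to decide whether a weighted cut inequality with coefficients given in binary is valid, and SEP$(1,M)$ is NP-hard when $M$ is given in binary.*

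## 5. Conclusions

We have extended the facet characterization of the RSLP-R from cut inequalities to weighted cut inequalities. On uniform instances, and for polynomially bounded integer coefficients, facets of bounded width can be recognized and inequalities of bounded order can be enforced in polynomial time. On the same instances, cuts of bounded size can be lifted to facets. The constraints of the natural formulation can be enforced in polynomial time on all instances.

These results are theoretical. The degrees of the polynomials grow with $k$, the separation algorithm uses the ellipsoid method, and we report no experiments. We have not treated facets with a negative coefficient $\alpha_i$, which the budget may create. It also remains open whether a polynomial-size extended formulation, independent of the objective, can imply all the inequalities (3) for arbitrary rational lengths.

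## Appendix. Proofs of the Propositions

We begin with two lemmas. In the first, a node may hold several stations. For $C\subseteq Q$ and $R\subseteq N$, let
$$Y(C,R)=\{z\in\mathbb Z^N_+:\ z(N)\le p,\ \ z_i=1\ \forall i\in R,\ \ C\subseteq Q(\operatorname{supp}z)\}.$$
Write $\bar z=\chi^{\operatorname{supp}z}$. If $z\in Y(C,R)$, then $(\bar z,\chi^C)\in\mathcal X$, and $\alpha\cdot\bar z\le\alpha\cdot z$ whenever $\alpha\ge0$. Hence, for any set $D$ containing the support of $\beta$, inequality (5) is valid if and only if
$$\alpha_0+\alpha\cdot z-\beta(C)\ge0\qquad\forall C\subseteq D,\ z\in Y(C,\emptyset). \tag{6}$$

**LEMMA 1.** *Fix $k$. Let $C\subseteq Q$ with $|C|\le k$, and suppose that $|C|\le1$ or that the instance is uniform. Given $R\subseteq N$ and $w\in\mathbb Z^N_+$, one can compute a list $L(C,R,w)\subseteq Y(C,R)$ such that every $z\in Y(C,R)$ is an affine combination of members $z'$ of the list with $z'(N)=z(N)$ and $w\cdot z'=w\cdot z$. The running time is polynomial in $\max_iw_i$ and the size of the instance.*

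*Proof.* Let $r$ be the range of the demands in $C$; any value will do if $C=\emptyset$. Let $H$ be the digraph on $N$ with an arc $(i,j)$ of length $\delta_{ij}$ whenever $i\ne j$ and $\delta_{ij}\le r$. In a uniform instance we regard $H$ as undirected.

*Step 1: Links.* A *link* is a walk $(i,v_1,\dots,v_l,j)$ in $H$ with $0\le l\le n$. Its *vector* $\xi$ is the sum of $e_{v_t}$ over all $t$ with $v_t\notin R$. Its *type* is $(i,j,l,\xi(N),w\cdot\xi)$. There are polynomially many types. For each type we select at most $n+1$ links, called *basic*, so that the following holds.

(∗) The vector of every link is an affine combination of the vectors of basic links that have the same type and are no longer than it.

For $l=0$, each type has at most one link, which we declare basic. For $l\ge1$, the *candidates* are the links obtained by appending one arc to a basic link with $l-1$ interior nodes. Scan the candidates of each type in order of nondecreasing length. Declare a candidate basic if its vector is outside the affine hull of the vectors already selected for that type.

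We verify (∗) by induction on $l$. Delete the last arc of a link, apply (∗) to what remains, and append the arc again to each basic link used. This adds the same vector and the same length to all of them. The vector of the original link is therefore an affine combination of vectors of candidates that have its type and are no longer. The vector of each candidate is in turn an affine combination of vectors of basic links scanned no later. This proves (∗).

A *surplus* is a vector $s\in\mathbb Z^N_+$ that vanishes on $R$ and has $s(N)\le p$. Its type is $(s(N),w\cdot s)$. The same recursion, adding one unit vector at a time and ignoring lengths, gives at most $n+1$ basic surpluses of each type. Their affine hull contains all surpluses of that type.

*Step 2: Skeletons.* A *skeleton* consists of a set $J\subseteq N$ with $|J|\le k(k+1)$ and, for each $q\in C$, a nonempty sequence of distinct nodes of $J$. The first node $i_q$ and the last node $j_q$ of this sequence must satisfy $\delta_{o_qi_q}\le r/2$ and $\delta_{j_qd_q}\le r/2$. The *edges* of the skeleton are the pairs of nodes that are consecutive in some sequence. There are at most $k^2(k+1)$ of them. In a uniform instance, edges are unordered and links may be traversed in either direction.

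A *realization* chooses a surplus $s$ and, for each edge $\eta$, a link joining its ends, with vector $\xi_\eta$. For each $q\in C$, we require that $\delta_{o_qi_q}+\delta_{j_qd_q}$ plus the lengths of the links along the sequence of $q$ be at most $\lambda_q$. The vector of the realization is
$$z=\chi^{R\cup J}+\sum_\eta\xi_\eta+s. \tag{7}$$
Its support covers every $q\in C$, and $z_i=1$ on $R$. Thus $z\in Y(C,R)$ whenever $z(N)\le p$.

Conversely, we claim that every $z\in Y(C,R)$ has the form (7). Let $T=\operatorname{supp}z$. For each $q\in C$, let $i_q$ and $j_q$ be the first and last nodes of a route inside $T$, and let $P_q$ be a shortest path from $i_q$ to $j_q$ in $H[T]$. Then $P_q$ is also a route.

If $|C|\ge2$, the instance is uniform, and we break ties as in Babay, Dinitz, and Zhang (2018, Lemma 3.1). Add $\varepsilon2^{-t}$ to the length of the $t$-th edge of $H$, with $\varepsilon>0$ sufficiently small. Shortest paths become unique and remain shortest for the original lengths. Two of the paths $P_q$ that share two nodes then share the whole subpath between these nodes. Hence the intersection of any two of the paths is empty or is a common subpath.

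Let $J$ consist of the ends of the paths and the ends of their pairwise intersections. Then $|J|\le2k+k(k-1)=k(k+1)$. Split each $P_q$ into segments at its nodes in $J$. By uniqueness of shortest paths, segments with the same ends coincide.

Suppose that an interior node of a segment of $P_q$ lies on another path $P_{q'}$. The subpath $P_q\cap P_{q'}$ has its ends in $J$, so it contains the whole segment, which is then also a segment of $P_{q'}$. Therefore the interiors of distinct segments are disjoint subsets of $T\setminus J$.

Take the segments as links. The vector $\chi^{R\cup J}+\sum_\eta\xi_\eta$ is then binary, is at most $z$, and agrees with $z$ on $R$. The difference from $z$ is a surplus, which proves the claim.

*Step 3: The list.* Let $L(C,R,w)$ consist of the vectors $z$ with $z(N)\le p$ that arise from realizations, over all skeletons, using only basic links and a basic surplus. For fixed $k$, these can be enumerated in polynomial time.

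Given $z\in Y(C,R)$, write it as in (7). Expand each $\xi_\eta$ by (∗), and expand $s$ in basic surpluses. Multiplying the coefficients of these expansions expresses $z$ as an affine combination of the vectors obtained by choosing one term from each expansion. Every such choice is a realization, because no link has become longer. It has the same values of $z(N)$ and $w\cdot z$, because all types are preserved. □

The second lemma is a standard consequence of the ellipsoid method.

**LEMMA 2.** *Suppose that a procedure, given a rational point of $\mathbb R^m$, either accepts it or returns an inequality of encoding length at most $\varphi$ that the point violates. With running time, number of calls and query size polynomial in $m$ and $\varphi$, one can find either an accepted point or an infeasible system of returned inequalities.*

*Proof.* Grötschel, Lovász, and Schrijver (1988, Theorem 6.4.1) give an oracle-polynomial algorithm for the following problem: given a polyhedron of facet complexity at most $\varphi$ by a strong separation oracle, find a point in it or declare it empty. Run this algorithm with the procedure as its oracle, and stop if a point is accepted.

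Until then, all answers are correct for the polyhedron defined by the inequalities returned. So the time bound applies, and a declaration of emptiness is correct for that polyhedron. If the algorithm outputs a point, submit it to the procedure. It must be accepted. Otherwise, the same run would give a wrong output for the polyhedron that also includes the last inequality returned. □

*Proof of Proposition 1.* For each placement $T$, inequality (5) holds at $(\chi^T,\chi^{Q(T)})$, and $\beta$ is positive on $D$. Hence a solution $(\chi^T,\chi^C)$ lies on the face if and only if $T$ is tight and $C\cap D=Q(T)\cap D$. These solutions project onto $\mathcal F$.

If $q\notin D$ is covered by a tight placement, then two solutions on the face differ by $h_q$. For every other $q\notin D$, the face satisfies $y_q=0$. So, on the direction space of the face, the kernel of the projection is spanned by the vectors $h_q$ of the first kind. This gives the dimension formula. Since $\mathcal F$ lies in a hyperplane, $\dim\mathcal F\le n+|D|-1$, and the characterization follows. □

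*Proof of Proposition 2.* By the bound on the width, $Y(C,\emptyset)$ is empty for all $C\subseteq D$ with $|C|>k$. In what follows, $C$ ranges over the polynomially many subsets of $D$ of size at most $k$.

The list $L(C,\emptyset,\alpha)$ attains every value that $\alpha\cdot z$ takes on $Y(C,\emptyset)$, so we can check (6). Assume that (5) is valid. The lifting coefficient of $q\notin D$ is the minimum of $\alpha_0+\alpha\cdot z-\beta(C)$ over all $C$ and all $z\in L(C\cup\{q\},\emptyset,\alpha)$. Here Lemma 1 is applied with $k+1$. This coefficient is zero exactly when a tight placement covers $q$. The case $(\alpha,\beta)=0$ is trivial, so by Proposition 1 it remains to compute $\operatorname{aff}\mathcal F$. For this we must remove the effect of multiple stations at a node.

Call $(z,\chi^C)$ a *tight pair* if $z\in Y(C,\emptyset)$ and (6) holds with equality. The binary tight pairs are exactly the points of $\mathcal F$. Let $N_0=\{i\in N:\alpha_i=0\}$. If $(z,\chi^C)$ is a tight pair, then validity implies that $(\bar z,\chi^C)\in\mathcal F$ and that $z-\bar z$ is supported on $N_0$. If the lists $L(C,\emptyset,\alpha)$ yield no tight pair, the face is empty. Otherwise, define
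$$R=\{i\in N_0:\text{ no tight pair has } z_i=0 \text{ and } z(N)<p\}.$$

Put $w^i=(p+1)\alpha+e_i$. Since $0\le z_i\le p$, the number $w^i\cdot z$ determines both $\alpha\cdot z$ and $z_i$. We can therefore read $R$ from the lists $L(C,\emptyset,w^i)$.

Let $\mathcal L$ consist of the following tight pairs $(z,\chi^C)$:

1. those with $z\in L(C,R,\alpha)$;
2. for each $i\in R$, those with $z\in L(C,\emptyset,w^i)$ and $z_i=0$.

We claim that
$$\operatorname{aff}\mathcal F=\operatorname{aff}\mathcal L+\operatorname{span}\{(e_i,0):i\in N_0\setminus R\}. \tag{8}$$

A point of $\mathcal F$ either has $x_i=1$ for all $i\in R$ or has $x_i=0$ for some $i\in R$. By Lemma 1, it is an affine combination of pairs of the first or the second kind, respectively. This proves one inclusion.

For the other, let $i\in N_0\setminus R$. Some point of $\mathcal F$ has $x_i=0$ and $x(N)<p$, and opening $i$ gives another point of $\mathcal F$. Hence $(e_i,0)$ is a direction of $\operatorname{aff}\mathcal F$. For a pair of the first kind, $z-\bar z$ is supported on $N_0\setminus R$, so the pair lies in $\operatorname{aff}\mathcal F$. A pair of the second kind is binary. Otherwise $\bar z(N)<p$ and $\bar z_i=0$, which contradicts $i\in R$.

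This proves (8), and Gaussian elimination gives $\dim\mathcal F$. □

*Proof of Proposition 3.* Use the validity test of Proposition 2 to delete nodes from $S$ until a minimal cut $S'$ remains. Then apply sequential lifting (Padberg 1975). Start with $\beta=h_q$, process the other demands in any order, and give each its lifting coefficient in the current inequality.

Each inequality obtained is valid and has nonnegative integer coefficients. Its right-hand side is at most $k$ on $\mathcal X$, and every demand can be covered. Hence its width and height are at most $k$, and Proposition 2 computes the next coefficient in polynomial time.

The final inequality holds with equality at $(0,0)$, at $(e_i,0)$ for $i\notin S'$, and at $(\chi^{T_i},h_q)$ for $i\in S'$, where $T_i$ is a placement that covers $q$ and meets $S'$ only in $i$. These $n+1$ points are affinely independent. For each $\hat q\ne q$, take a solution attaining the lifting coefficient of $\hat q$, and set the cover variables of all later demands to zero. This solution satisfies the final inequality with equality, and it is the first point in our sequence with $y_{\hat q}=1$. We thus have $n+|Q|$ affinely independent solutions on the face. □

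*Proof of Proposition 4.* We treat each set $D\subseteq Q$ of size $\min\{k,|Q|\}$ separately and return the best inequality found.

Let $m=1+n+|D|$. Identify an inequality whose cover variables belong to $D$ with the vector $u=(\alpha_0,\alpha,\beta)\in\mathbb R^m$. A *column* is an integer vector $a=(1,z,-\chi^C)$ with $C\subseteq D$ and $z\in Y(C,\emptyset)$. Every column has $\|a\|_1\le m$. By (6), a vector $u\ge0$ is valid if and only if $a\cdot u\ge0$ for every column $a$.

Let $c$ be an integer vector that is a positive multiple of $(1,x^*,-y^*_D)$, obtained by clearing denominators. Maximizing the violation amounts to minimizing $c\cdot u$. For an integer $\tau$, let
$$Z_\tau=\{u\in\{0,\dots,M\}^m:\ u\text{ is valid and }c\cdot u\le\tau\}.$$
We give an algorithm that either finds a valid $u\in[0,M]^m$ with $c\cdot u\le\tau$ or proves that $Z_\tau=\emptyset$.

This suffices. The vector $u=0$ is valid and has $c\cdot u=0$, while $Z_\tau$ is empty for $\tau=-M\|c\|_1-1$. Bisection between these values, keeping one endpoint with each outcome, ends with a valid $u$ such that $c\cdot u\le\tau$ and $Z_{\tau-1}=\emptyset$. Since $c$ is integral, every valid integer vector in $[0,M]^m$ then has value at least $\tau$.

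*The invariant.* The algorithm maintains a linearly independent set $E$ of columns, initially empty, such that $a\cdot u=0$ for all $a\in E$ and $u\in Z_\tau$. Thus $Z_\tau$ is contained in the polytope
$$P_E=\{u\in[0,M]^m:\ c\cdot u\le\tau,\ \ a\cdot u=0\ \ \forall a\in E\}.$$
Call a column *free* if it is outside the linear span of $E$. Set $\theta=1/(m+1)$ and $\gamma=\theta/(2m)$. In each round, we apply Lemma 2 to the following procedure.

1. If $u\notin P_E$, return a violated constraint of $P_E$.
2. Otherwise, let $w_i=\lfloor\alpha_i/\gamma\rfloor$ for $i\in N$, and compute $L(C,\emptyset,w)$ for every $C\subseteq D$. If a free column $a$ arising from these lists has $a\cdot u<\theta$, return the inequality $a\cdot u\ge\theta$.
3. If there is no such column, accept $u$.

Since $w_i\le2m(m+1)M$, Lemma 1 shows that the procedure runs in polynomial time.

*Case 1: A point $u$ is accepted.* Let $a=(1,z,-\chi^C)$ be any free column. By Lemma 1, it is a linear combination of listed columns $a'=(1,z',-\chi^C)$ with $w\cdot z'=w\cdot z$. At least one such $a'$ is free, and it satisfies $a'\cdot u\ge\theta$. Both $\alpha\cdot z$ and $\alpha\cdot z'$ lie in $[\gamma\,w\cdot z,\ \gamma\,w\cdot z+\gamma p]$. Therefore
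$$a\cdot u\ge\theta-\gamma p\ge\theta/2\qquad\text{for every free column }a. \tag{9}$$

Choose an axis-parallel cube of side $\gamma$, with corners in $\gamma\mathbb Z^m$, that contains $u$. Let $K$ be the set of points $u'$ in this cube that lie in $[0,M]^m$ and are orthogonal to $E$. Then $u\in K$.

Every $u'\in K$ is valid. Indeed, $a\cdot u'=0$ if $a$ is not free, and (9) gives $a\cdot u'\ge\theta/2-\gamma m=0$ if $a$ is free. Return a vertex $u'$ of $K$ that minimizes $c\cdot u'$. It satisfies $c\cdot u'\le c\cdot u\le\tau$. The description of $K$ has size polynomial in $m$ and $\log M$, and hence so has $u'$.

*Case 2: An infeasible system is found.* We then have a polynomial-size set $F$ of free columns such that no $u\in P_E$ satisfies $a\cdot u\ge\theta$ for all $a\in F$. The polytope
$$P'=\{u\in P_E:\ a\cdot u\ge0\ \ \forall a\in F\}$$
contains $Z_\tau$. If $P'$ is empty, we stop and report $Z_\tau=\emptyset$. Otherwise $F\ne\emptyset$, and for each $a\in F$ we compute a point $u^a$ that maximizes $a\cdot u$ over $P'$.

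We claim that $a\cdot u^a<1$ for some $a\in F$. Suppose not, and take any nonempty $F'\subseteq F$ with $|F'|\le m+1$. The average of the points $u^a$, $a\in F'$, lies in $P_E$ and satisfies $a\cdot u\ge1/|F'|\ge\theta$ for every $a\in F'$. Thus any $m+1$ or fewer of the convex sets $\{u\in P_E:a\cdot u\ge\theta\}$, $a\in F$, have a common point. By Helly's theorem they all have a common point, a contradiction.

Take $a\in F$ with $a\cdot u^a<1$. For every $u\in Z_\tau$, the number $a\cdot u$ is an integer in $[0,1)$, so it is zero. Adding $a$ to $E$ therefore preserves the invariant, and we start a new round.

Since $E$ remains linearly independent, there are at most $m+1$ rounds. □

*Proof of Proposition 5.* The members of $\mathcal W(k,M)$ and the outputs of Proposition 4 have encoding length bounded by a polynomial that does not depend on the point being separated. Consider any linear program with objective (1) whose constraints are (2), the unit bounds, and some of these inequalities. It is feasible, since it contains the origin. By Cramer's rule, its value has denominator at most a computable integer $\Delta$ of polynomial encoding length, the same for all these programs.

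For a rational $\tau$, apply Lemma 2 to the following procedure. First check (2), the unit bounds and $f\cdot y\ge\tau$, and return a violated one if there is one. Then run the algorithm of Proposition 4 and return its output if it is violated. Otherwise, accept the point.

An accepted point shows that $\zeta(k,M)\ge\tau$. An infeasible system gives a linear program of the above kind with value less than $\tau$.

Bisect on $\tau$, starting from $[0,f(Q)+1]$, until the interval has length at most $\Delta^{-2}$. We obtain a linear program whose value $\zeta$ satisfies $\zeta<\zeta(k,M)+\Delta^{-2}$. Distinct rationals with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. Hence $\zeta\le\zeta(k,M)$. □

The next two proofs use the point $\omega\in\mathbb R^N\times\mathbb R^Q$ whose entries all equal $1/n$. If a placement $T$ covers every demand, then
$$\omega=\tfrac1n(\chi^T,\chi^Q)+\tfrac1n\sum_{i\notin T}(e_i,0)+\tfrac{|T|-1}{n}(0,0)\in conv(\mathcal X), \tag{10}$$
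so no valid inequality is violated by $\omega$.

In all the networks below, each arc is longer than half of every range, and any two arcs together are longer than every range and every single arc. Consequently, a route starts at its origin, ends at its destination and moves along arcs of the network. The distance between the ends of an arc equals its length.

*Proof of Proposition 6.* The facet problem is in NP. Validity of a cut inequality can be checked by Lemma 1 with $|C|=1$, and $n+|Q|$ affinely independent solutions on the face form a certificate.

For hardness we use the NP-complete Partition problem (Karp 1972): given positive integers $b_1,\dots,b_\ell$ with sum $2B$, decide whether some of them sum to $B$. Create layers $V_0=\{o\}$, $V_j=\{v^1_j,v^2_j\}$ for $1\le j\le\ell$, and $V_{\ell+1}=\{d\}$. For $t=1,2$, let $g_t(v^t_j)=b_j$, and let $g_t$ vanish on all other nodes.

A *transversal* is a set $I$ consisting of one node from each layer. It satisfies $g_1(I)+g_2(I)=2B$. So the Partition instance is solvable exactly when some transversal has $g_1(I)\le B$ and $g_2(I)\le B$.

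(a) For $i\in V_j$ and $i'\in V_{j+1}$, create an arc $(i,i')$ of length $3B+g_1(i')$ and an arc $(i',i)$ of length $3B+g_2(i)$. Demand 1 travels from $o$ to $d$, and demand 2 from $d$ to $o$. Both have range $5B$ and tolerance $3B(\ell+1)+B$. Set $p=\ell+2$.

The tolerance allows only $\ell+1$ arcs. Hence a set covers demand $t$ exactly when it contains a transversal $I$ with $g_t(I)\le B$.

(b) For $i\in V_j$ and $i'\in V_{j+1}$, create an undirected *long* edge of length $12B+g_1(i)+g_1(i')$. For $0\le j\le\ell$, add a node $c_j$, and join it to each $i\in V_j\cup V_{j+1}$ by a *short* edge of length $9B+g_2(i)$. Both demands travel from $o$ to $d$, with
$$r_1=14B,\qquad\lambda_1=12B(\ell+1)+2B,\qquad r_2=11B,\qquad\lambda_2=18B(\ell+1)+2B.$$
Set $p=2\ell+3$.

Demand 2 can use only short edges, and at most $2(\ell+1)$ of them. So a set covers it exactly when it contains all the nodes $c_j$ and a transversal $I$ with $g_2(I)\le B$.

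For demand 1, give layer $V_j$ the position $12Bj$ and node $c_j$ the position $12Bj+6B$. The length of every move is at least its gain in position. The excess is at least $3B$ for a short edge and for a long edge traversed backwards, while the tolerance allows a total excess of only $2B$. So a set covers demand 1 exactly when it contains a transversal $I$ with $g_1(I)\le B$.

In both constructions, each demand is covered by some placement. A placement that covers demand 2 contains exactly one transversal. Hence a single placement covers both demands if and only if the Partition instance is solvable.

Every route contains $o$. By Proposition 1, the inequality $y_1\le x_o$ is therefore facet defining exactly when a single placement covers both demands. This proves NP-completeness.

If the Partition instance is solvable, then (10) holds. If it is not, then $y_1+y_2\le x_o$ is valid and is violated by $\omega$. Thus an algorithm for SEP$(2,1)$ returns an inequality at $\omega$ exactly when the instance is not solvable. □

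*Proof of Proposition 7.* We use the NP-complete Set Cover problem (Karp 1972): decide whether at most $\kappa$ members of a given family cover $\{1,\dots,\ell\}$. We may assume that $\ell\ge2$, that every element lies in some member, and that $\kappa$ is between 1 and the size of the family.

Create nodes $o$ and $d$, a set $S=\{s_1,\dots,s_{2\ell}\}$, and one node for each member of the family. Write $s_{2\ell+1}=s_1$. Add the following undirected edges:

- edges of length 3 from $o$ and from $d$ to every node of $S$;
- an edge of length 2 between $s_{2j}$ and $s_{2j+1}$, for each $j$;
- edges of length 2 from $s_{2j-1}$ and from $s_{2j}$ to each member containing $j$.

The common range is 3, and $p=2\ell+2+\kappa$. There are $2\ell+1$ demands.

- Demand $q$ travels from $o$ to $d$ with tolerance 6. It is covered exactly when $o$, $d$ and some node of $S$ are open. Thus $S$ is a minimal cut for $q$.
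- For each $j$, one demand travels from $s_{2j}$ to $s_{2j+1}$ with tolerance 2. It is covered exactly when both its ends are open.
- For each $j$, one demand travels from $s_{2j-1}$ to $s_{2j}$ with tolerance 4. It is covered exactly when both its ends and some member containing $j$ are open.

Some placement covers all the demands if and only if a set cover of size at most $\kappa$ exists.

We claim that the inequality
$$y(Q)\le x(S) \tag{11}$$
is valid if and only if no such set cover exists. A solution covering all demands violates (11), because $|Q|=|S|+1$. Now consider any solution with $y\ne\chi^Q$. View the demands other than $q$ as the edges of a cycle on $S$, and let $C$ be the set of these demands whose cover variable equals one.

- If $C$ is empty, then (11) follows from $y_q\le x(S)$.
- If $C$ is a nonempty proper subset of the cycle, it has at least $|C|+1$ end nodes. All of them are open, so (11) holds.
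- If $C$ is the whole cycle, then $y_q=0$ and both sides of (11) equal $2\ell$.

This proves the claim, and with it the coNP-hardness of validity. Since $\omega$ violates (11), equation (10) shows that SEP$(|Q|,1)$ is NP-hard.

Finally, let $\beta\cdot y\le x(S)$ be facet defining, with $\beta\ge0$ and $\beta_q=1$. Such a facet exists by the sequential lifting argument in the proof of Proposition 3, where the bound on $|S|$ affects only the running time. Each demand $\hat q\ne q$ can be covered together with $q$ by at most five nodes, exactly two of which lie in $S$. Hence $\beta_{\hat q}\le1$.

Suppose that (11) is valid. If $\beta_{\hat q}<1$ for some $\hat q$, then every solution on the facet satisfies $y_{\hat q}=0$. This is impossible, because $conv(\mathcal X)$ is full-dimensional and the inequality is not a multiple of $y_{\hat q}\ge0$. So the facet is (11). If (11) is not valid, the facet is of course a different inequality. Finding any such facet therefore decides the Set Cover instance. □

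*Proof of Proposition 8.* Take network (b) from the proof of Proposition 6, keep only demand 1, and set $p=n$. This instance is uniform. Every transversal with $g_1(I)\le B$ has $g_2(I)\ge B$, and equality occurs for some such transversal exactly when the Partition instance is solvable. Hence
$$(B+1)\,y_1\le\sum_{i\in N}g_2(i)\,x_i \tag{12}$$
is valid if and only if the Partition instance is not solvable. This proves the first statement.

By Section 2.2, every facet of $conv(\mathcal X)$ is a bound or a weighted cut inequality. Each facet contains $n+1$ affinely independent binary points of $\mathbb R^{n+1}$. By Cramer's rule, it can be written with integer coefficients of absolute value at most $M=(n+1)!$, a number of polynomial encoding length.

An algorithm for SEP$(1,M)$, together with a check of the bounds, is therefore a strong separation oracle for $conv(\mathcal X)$. Linear optimization over a polyhedron of polynomially bounded facet complexity reduces in polynomial time to strong separation (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.9). A polynomial-time algorithm for SEP$(1,M)$ would thus decide the validity of (12) in polynomial time. □
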